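# Beam Search against Planned Deployment: The Measurement–Cost Trade-off for Wireless Relay Networks under Independent Shadowing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A relay network can be planned from a survey of all candidate links, or deployed as-you-go from a few measurements to the last relay. Known optimality results for the second approach compare only policies that share a prescribed measurement pattern. We compare with all adaptive surveys. These may know the channel, measure any links in any order, and place every relay at the end.

We assume independent shadowing, and link costs that are bounded above and away from zero. On a line, a forward beam search then matches every survey with a budget of at least one measurement per step, up to a factor $1+\varepsilon$ and an additive constant in cost, and a constant factor in measurements. The search may overstep the hop limits by $\varepsilon$ times the range. The measurement factor is large, but it is independent of the budget, the density of locations and the shadowing law, of which only a bound on the median is known. A version holds for bounded regions in any dimension.

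For a homogeneous line with a growing number $B$ of locations per range and a limiting shadowing tail profile, we find the exact limit of the optimal cost at each budget $B^\mu$, $0\le\mu\le1$. For log-normal shadowing with variance of order $1/\ln B$, under a slack range limit and a nondegeneracy condition, explore-forward deployment is asymptotically as good as planning when shadowing is weak. It is worse by an arbitrarily large factor when shadowing is strong. For power-law costs we find the exact threshold.

## I. Introduction

Shadowing makes wireless links of equal length differ widely in quality, so a good relay network has to be found by measurement. Measurements take time, and each one needs a radio at both ends of the link. Whoever deploys the network must therefore decide how much to measure, and where.

Chattopadhyay, Coupechoux and Kumar [1] describe three approaches for a line with $B$ candidate locations per radio range. *Planned* deployment measures every link, which takes $B$ measurements per step, and installs the cheapest route. *Explore-forward* deployment measures the $B$ links out of the last relay and selects one. *Pure as-you-go* deployment accepts or rejects each location on arrival. They find the optimal policy within each of the last two approaches.

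This leaves open the comparison that motivates impromptu deployment. How much is lost against a plan? With a given number of measurements, is working forward from the sink even a sensible way to spend them? A surveyor who knows the channel could instead search far ahead for exceptional links, work backward from them, and join the pieces afterwards.

In this paper we study both questions under independent shadowing and bounded link costs.

First, we show that these freedoms are worth at most a constant factor in measurements, at accuracy $1+\varepsilon$ and with slightly rounded hop limits (Theorems 1 and 2). Our agent divides the line into short cells. In each cell he leaves spare radios at the locations with the cheapest known routes to the sink, and he measures onward only from those. He estimates nothing about the channel. The result is non-asymptotic and allows the propagation conditions to vary smoothly along the line. The same method applies to regions, with a factor polynomial in the number of cells (Theorem 3).

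Next, for a homogeneous line and $B\to\infty$, we compute the optimal cost over all surveys as a function of the budget exponent (Theorem 4). The optimal policies of [1] lie at one end of this curve, and planned deployment lies at the other. Finally, for log-normal shadowing, we show that the curve changes from flat to non-flat as the shadowing becomes stronger, under the conditions of Theorem 5.

### A. Related Work

The framework of [1] has been extended to learning under the pure as-you-go approach [2] and to two-connected networks [3]. In these papers the measurement pattern is part of the problem statement. A numerical comparison with offline deployment appears in [4], where the planner's advantage is knowledge of the length of the line. We know of no earlier guarantee against a planner who chooses which shadowing values to observe.

Beam search is classical; in sequential coding it is the $M$-algorithm [5]. The cost of finding good paths in random trees was studied by Karp and Pearl [6], Aldous [7] and Pemantle [8]. Our proof borrows from Brunet and Derrida [9] the idea of replacing a finite population by a deterministic recursion with a cutoff; see [10] for a rigorous analysis of branching with selection. The threshold in Theorem 5 is similar in spirit to the concavity criterion for greedy search in [11]. Our setting differs from tree search in that routes merge, and a survey can branch backward as well as forward from any link.

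Adaptive edge queries in Erdős–Rényi graphs are studied in [12], [13], and our Lemma 2 is an elementary first-moment bound in that tradition. Karntikoon et al. [14] approximate random shortest paths with few probes when the weight laws are known. Haeupler et al. [15] prove that bidirectional Dijkstra is instance-optimal among algorithms that must be correct on every input. Our competitors need not certify anything, and may be tailored to one channel.

### B. Organization

Section II gives the model. Section III presents the beam search and the basic comparison theorem, and Section IV applies it to lines and regions. Section V derives the measurement–cost curve. Section VI compares explore-forward and planned deployment, and Section VII concludes. The longer proofs are in the appendices.

## II. System Model and Notation

### A. Channel Model and Link Cost

Candidate locations are points of a Euclidean space. The link $e=\{x,y\}$ has cost
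$$C_e=\varphi\big(d(x,y)/S_e\big),$$
where $d$ is an effective distance and $S_e$ is the shadowing factor.

**Assumption 1.**

(i) The function $\varphi:[0,\infty)\to[c_0,c_1]$ is continuous and nondecreasing, with $\varphi(0)=c_0>0$. We write $\kappa=c_1/c_0$.

(ii) The $S_e$ are positive and i.i.d., with $\mathbb P(S_e\ge1)\ge1/2$.

(iii) The function $d$ is nonnegative and symmetric, $d(x,x)=0$, and $|d(x,y)-d(x',y)|\le|x-x'|$.

This assumption is in force throughout. The model of [1] has $d(x,y)=|x-y|$ and $S_e=W_e^{1/\eta}$, where $W_e$ is log-normal shadowing and $\eta$ is the path-loss exponent. With Rayleigh fading, its link cost is
$$\varphi(x)=\xi_{relay}+\min_{\gamma\in\mathcal S}\Big(\gamma+\xi_{out}\big(1-e^{-k_0x^\eta/\gamma}\big)\Big).\tag{1}$$
Here $\mathcal S$ is the finite set of transmit powers, $k_0$ is a link-budget constant, and $\xi_{relay},\xi_{out}$ are the prices of a relay and of outage. As in [1], traffic is light enough for link costs to add.

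A general $d$ describes terrain that varies from place to place. By conditioning, the results of Sections III and IV also hold when $d$ is random and independent of the $S_e$. They thus allow a smooth, arbitrarily correlated component of shadowing.

### B. Surveys and Deployment Objective

A *route* is a simple path from the sink to the source. Its cost is the sum of its link costs.

A *survey* is any randomized procedure that measures links one at a time and then outputs a route. It knows $d$, the law of $S_e$ and the location of the source. Measuring $e$ reveals $S_e$, and the next link may be chosen anywhere on the basis of all earlier results. The route may include unmeasured links. We denote the number of measurements by $Q$.

On a line, the locations are $0,\delta,\dots,L\delta$, with the sink and source at the ends. The range is $R=B\delta$. A route is *forward* if each hop advances by a distance in $(0,R]$. For $m\ge1$ define
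$$\lambda(m)=\liminf_{L\to\infty}\ \inf\ \frac{\mathbb E[\text{cost}]}{L\delta},$$
where the infimum is over surveys that output forward routes and have $\mathbb EQ\le mL$.

The cost per meter of planned deployment is $\lambda_{pl}=\lambda(B)$. For the homogeneous line, $\lambda_{ef}$ and $\lambda_{ayg}$ denote the optimal costs per meter of the explore-forward and pure as-you-go approaches of [1], with no locations skipped.

### C. Cells

We group the locations into disjoint *cells*.

**Lemma 1.** For every $\rho>1$ there is $\Delta_\rho>0$, depending only on $\varphi$ and $\rho$, such that each pair of cells of diameter at most $\Delta_\rho$ can be assigned one of two types.

- *Near:* every link between them has $\mathbb P(C_e\le\rho c_0)\ge1/2$.
- *Far:* the links between them carry identically distributed variables $X_e$, each a function of $S_e$, with $C_e\le X_e\le\rho C_e$.

Each cell is near itself.

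*Proof:* Choose $x_\rho>0$ with $\varphi(x_\rho)\le\rho c_0$. The map $t\mapsto\ln\varphi(e^t)$ is bounded, monotone and continuous, hence uniformly continuous. So there is $\zeta\in(0,1]$ with $\varphi((1+\zeta)x)\le\rho\varphi(x)$ for all $x$. Set $\Delta_\rho=\zeta x_\rho/4$.

On a pair of cells, $d$ lies between its minimum $d_-$ and $d_-+\zeta x_\rho/2$. If $d_-\le x_\rho/2$, then $d\le x_\rho$, and we declare the pair near. Otherwise $d\le(1+\zeta)d_-$, and we take $X_e=\varphi((1+\zeta)d_-/S_e)$. ∎

The types are used only in the analysis. The agent need not know them.

## III. BeamExplore: Deployment without a Channel Model

### A. The Algorithm

In this section every cell has $n$ locations and diameter at most $\Delta_\rho$.

A *schedule* consists of stages $1,\dots,J$, a cell $U_j$ for each stage, and arcs $i\to j$ with $i<j$. Several stages may share a cell, but the out-neighbours of any one stage must have distinct cells. The sink lies in $U_1$. A stage is *terminal* if its cell contains the source, and we assume that one exists. An arc is near or far according to the type of its pair of cells.

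**Algorithm 1 (BeamExplore, with parameter $K$).** Process the stages in order. Call a location *free* if it is not the sink, the source, or an anchor of an earlier stage.

- At stage 1, label each free $y\in U_1$ with the measured cost of its link to the sink.
- At stage $j>1$, measure the links from each free $y\in U_j$ to all anchors $x$ of the stages $i\to j$. Label $y$ with the minimum of $\mathrm{label}(x)+C_{\{x,y\}}$, and record a minimizing $x$. An empty minimum is $\infty$.
- At each stage, the $2K$ free locations with the smallest labels become its *anchors*. They keep their labels and receive spare radios.

Finally, measure the links from the source to all anchors in its cell, and output the cheapest route so obtained. ∎

We denote the cost of this route by $C_{beam}$.

### B. Comparison with an Arbitrary Survey

A simple path $x_0,\dots,x_h$ *follows the schedule* if there are stages $1=j_0\to\dots\to j_h$ with $j_h$ terminal and $x_l\in U_{j_l}$ for all $l$. Its *charged cost* counts $c_0$ for each link between near cells and $C_e$ for each other link. This is at most its true cost.

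**Theorem 1.** Let $J\ge2$, $0<p<1$ and $M=\lceil128J^2\ln(512J^3/p)\rceil$. Suppose that $K\ge M$ and $n\ge32J^2K$. Let any survey output a path that follows the schedule, with charged cost $T$. Then
$$\mathbb P\big(C_{beam}>\rho(T+2c_0)\big)\le p+\frac{32J^3M(\mathbb EQ+J)}{nK}.$$

*Proof:* See Appendix A. ∎

Adaptivity is handled by the following lemma, which we use again in Section V.

**Lemma 2.** Consider a finite family of events $H$, each determined by the shadowing on a set of links $\mathcal E(H)$. Suppose that $\sum_{H:\,e\in\mathcal E(H)}\mathbb P(H)\le w$ for every link $e$. For any survey, the expected number of events $H$ that occur and have a measured link in $\mathcal E(H)$ is at most $w\,\mathbb EQ$.

*Proof:* Let $A_{t,H}$ be the event that the $t$-th measurement is the first one made in $\mathcal E(H)$. It is determined by the survey's own randomness and the shadowing outside $\mathcal E(H)$, so it is independent of $H$. The expectation in question is therefore
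$$\sum_t\sum_H\mathbb P(A_{t,H})\,\mathbb P(H)\le\sum_t w\,\mathbb P(Q\ge t)=w\,\mathbb EQ.\qquad∎$$

**Discussion of Theorem 1:**

(i) *Role of the density.* The number $n$ of locations per cell enters the bound only through $(\mathbb EQ+J)/n$. A budget of $Q$ measurements is thus matched by a beam whose width is of order $1+Q/n$.

(ii) *Outline of the proof.* A deterministic recursion gives each stage a front level $\alpha_j$ and a rear level $\beta_j$. The beam reaches the front with high probability. A path that gets ahead of the front must contain a segment that starts at the rear and overtakes the front. Such segments are rare: if they were common, the many anchors at the rear would already have produced a better front. By Lemma 2, a survey with few measurements is unlikely to touch one, wherever it looks.

## IV. Deployment along a Line and over a Region

### A. Along a Line

Fix $\varepsilon\in(0,1]$ and $m\ge1$. Set
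$$\rho=1+\frac\varepsilon3,\qquad \Delta=\min\Big\{\Delta_\rho,\frac{\varepsilon R}2\Big\},\qquad n=\max\Big\{1,\Big\lfloor\frac\Delta\delta\Big\rfloor\Big\},\qquad V=\Big\lceil\frac{84\kappa R}{\varepsilon\Delta}\Big\rceil,$$
$$J=2V,\qquad p=\frac{\varepsilon}{24\kappa},\qquad K=\Big\lceil\frac{32J^4Mm}{p}\Big\rceil,$$
with $M$ as in Theorem 1. A cell consists of $n$ consecutive locations. A *block* consists of $V$ consecutive cells, and has length $\ell=nV\delta$.

A route is *rounded* if each hop stays in its cell or goes to a later cell at distance at most $R$ from the present cell. Every forward route is rounded. Each hop of a rounded route advances by between $-\varepsilon R$ and $(1+\varepsilon)R$.

Within a block, give cell $v$ the two stages $2v-1$ and $2v$, joined by an arc. Draw arcs from both to stage $2v'-1$ for every later cell $v'$ within distance $R$.

**Algorithm 2 (BeamExploreLine).** Treat the blocks in order.

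1. If $n\ge32J^2K$, run BeamExplore from the first location of the block to its last. Otherwise, measure all links in the block and find the cheapest rounded route between these locations.
2. If the cost found is at most $2c_1\ell/R-c_1$, install this route and the one-step link into the next block. Otherwise, cross to the next block by $\lceil\ell/R\rceil$ arbitrary forward hops.
3. Collect the spare radios.

On meeting the source, abandon the survey of the current block and finish with at most $\lceil\ell/R\rceil$ forward hops. ∎

**Theorem 2.** There is a constant $\Gamma$, depending only on $\varphi$, $R$ and $\varepsilon$, for which the following holds for all $B$, $L$, $m\ge1$ and all channels satisfying Assumption 1. Algorithm 2 outputs a rounded route, using at most $\Gamma m$ spare radios and $\Gamma mL$ measurements. Its cost satisfies
$$\mathbb E\,C_{alg}\le(1+\varepsilon)\,\mathbb E\,C_{survey}+2c_1V$$
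for every survey that outputs a rounded route and has $\mathbb EQ\le mL$. In particular, this covers all such surveys that output forward routes.

*Proof:* See Appendix B. ∎

*Remark:* The agent crosses each cell a bounded number of times and fixes the relays block by block. He does not know $L$, $d$ or the shadowing law, and there is no learning phase.

*Remark:* The proof gives $\Gamma=O(V^{10}\ln V)$, which is polynomial in $1/\varepsilon$ for the cost (1). This is far too large to serve as a design rule. The content of the theorem is that one constant works for every density, budget and channel.

### B. Over a Region

Now let the locations, in any dimension, form $V$ cells of $n$ locations each and of diameter at most $\Delta_{1+\varepsilon}$. A known symmetric relation, in which each cell is related to itself, specifies the pairs of cells whose links may be used. Routes are arbitrary simple paths of such links, so they may make detours and turn back.

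**Theorem 3.** Let $\bar Q\ge n$ and $0<p<1/2$. There is an algorithm that knows neither $d$ nor the shadowing law, makes $O\big(V^{16}p^{-1}\ln(V/p)\,\bar Q\big)$ measurements, and satisfies
$$\mathbb P\big(C_{alg}\le(1+\varepsilon)(C_{survey}+2c_0)\big)\ge1-2p$$
for every survey with $\mathbb EQ\le\bar Q$.

*Proof:* See Appendix B. ∎

## V. The Measurement–Cost Curve

Theorem 2 shows how to approach $\lambda(m)$ but does not give its value. We now compute it for a dense homogeneous line.

**Assumption 2.** We have $d(x,y)=|x-y|$. The function $\varphi$ and the range $R$ are fixed, and $B\to\infty$. The shadowing law may depend on $B$, and there is a continuous increasing function $g:[0,\infty)\to(0,\infty)$ such that
$$\mathbb P\big(S_e\ge g(a)\big)=B^{-a+o(1)}\qquad\text{for each }a\ge0.$$

We call $a$ the *rarity* of a link with shadowing $g(a)$. Such a link of length $r$ costs $\psi(r,a)=\varphi(r/g(a))$.

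For $\mu\in[0,1]$, a *$\mu$-cycle* is a sequence $b_0,\dots,b_k$ in $[0,\mu]$ with $k\ge1$ and $b_k=b_0$. Its rarities are $a_i=1+b_{i-1}-b_i$. Define
$$\Lambda(\mu)=\inf\ \frac{\sum_{i=1}^k\psi(r_i,a_i)}{\sum_{i=1}^kr_i},\tag{2}$$
where the infimum is over all $\mu$-cycles and all $r_1,\dots,r_k\in(0,R]$. In particular, $\Lambda(0)=\min_r\psi(r,1)/r$.

**Theorem 4.** Under Assumption 2, if $m\ge1$ and $\ln m/\ln B\to\mu\in[0,1]$, then $\lambda(m)\to\Lambda(\mu)$.

*Proof:* See Appendix C. ∎

**Corollary 1.** Under Assumption 2, $\lambda_{ayg}$ and $\lambda_{ef}$ both tend to $\Lambda(0)$, and $\lambda_{pl}$ tends to $\Lambda(1)$.

*Proof:* See Appendix C. ∎

*Remark:* In (2), $B^{b_i}$ is the number of candidate locations kept for relay $i$. Common links, with $a_i<1$, enlarge this stock. A rare link, with $a_i>1$, uses it up. The budget caps the stock at $B^\mu$. Since $\Gamma$ does not affect the exponent $\mu$, Algorithm 2 attains cost at most $(1+\varepsilon)\Lambda(\mu)+o(1)$ at that exponent without knowing $g$.

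## VI. Comparison between Explore-Forward and Planned Deployment

Let the shadowing be log-normal with standard deviation $\sigma$ dB, and suppose that
$$\frac{\sigma\ln10}{10\,\eta}\sqrt{2\ln B}\ \to\ \tau\in(0,\infty).$$
In this scaling, the best of $B$ shadowing values extends the radio range by the factor $e^\tau$. By the Gaussian tail estimate, the tail condition of Assumption 2 holds with $g(a)=e^{\tau\sqrt a}$.

Define
$$D_\mu(t)=\sup_{\mu\text{-cycles}}\ \frac1k\sum_{i=1}^ke^{t(\sqrt{a_i}-1)}.$$
The constant cycle shows that $D_\mu(t)\ge1$. For $0<\mu\le1$, let $t_\mu$ be the unique positive root of
$$e^{t(\sqrt{1+\mu}-1)}=1+\mu t/2.\tag{3}$$
Numerically, $t_1\approx0.882$.

**Lemma 3.** For $t>0$, we have $D_\mu(t)=1$ if and only if $t\le t_\mu$.

*Proof:* See Appendix D. ∎

Let $x_*$ minimize $\varphi(x)/x$ over $(0,R]$, and put $\Theta=e^{(\sqrt2-1)\tau}$. For exponents $s,q>1$ with $1/s+1/q=1$, consider the growth condition
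$$\varphi(x)\ge\varphi(x_*)\Big(\frac1q+\frac{(x/x_*)^s}{s}\Big),\qquad0\le x\le R.\tag{4}$$

**Theorem 5.** In this log-normal setting, let $0<\mu\le1$, and suppose that the range limit is slack: $x_*e^{\sqrt2\tau}\le R$.

(i) We have $\Lambda(0)/\Lambda(\mu)\ge D_\mu(\tau)$, so $\Lambda(\mu)<\Lambda(0)$ whenever $\tau>t_\mu$. Moreover,
$$\Theta/2\ \le\ \lim_{B\to\infty}\lambda_{ef}/\lambda_{pl}\ \le\ \Theta.$$

(ii) If (4) holds, then $\Lambda(0)/\Lambda(\mu)\le D_\mu(q\tau)^{1/q}$. Hence $\Lambda(\mu)=\Lambda(0)$ whenever $\tau\le t_\mu/q$.

(iii) If (4) holds with equality and $R\ge x_*e^\tau\Theta^q$, then $\Lambda(0)/\Lambda(\mu)=D_\mu(q\tau)^{1/q}$. In this case $\lambda_{ef}/\lambda_{pl}\to1$ if and only if $q\tau\le t_1$.

*Proof:* See Appendix D. ∎

**Discussion of Theorem 5:**

(i) *The growth condition.* Equality in (4) holds for every power law $\varphi(x)=c_0+cx^s$ on $[0,R]$ with $x_*<R$. Linearizing the outage term in (1), with one power level, gives such a law with $s=\eta$.

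More generally, (4) holds for large $q$ whenever $\varphi(x)-\varphi(x_*)x/x_*\ge c(x-x_*)^2$ on $[0,R]$ for some $c>0$. Indeed, for $s\le2$, the inequality $y^s\le(2-s)y+(s-1)y^2$ gives $1/q+y^s/s-y\le(y-1)^2/q$.

(ii) *Both regimes occur in the model of [1].* With one power level and a suitable unit of length, (1) reads $\varphi(x)=c_0+\xi_{out}(1-e^{-x^\eta/\xi_{out}})$. For $\eta\ge2$, this converges to $c_0+x^\eta$ in $C^2[0,R]$ as $\xi_{out}\to\infty$. So, for any given $\tau$, the hypotheses of parts (i) and (ii) hold when $R$ and then $\xi_{out}$ are large. The limiting ratio $\lambda_{ef}/\lambda_{pl}$ is therefore 1 for small $\tau$, and it can be made arbitrarily large.

(iii) *Where the planner's gain comes from.* The planner accepts hops shorter than those that explore-forward would choose. These give him many possible starting points for the next hop, and one of them has an exceptionally long good link. Equation (3) says when the long link repays the short hops.

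## VII. Conclusion

Under independent shadowing and bounded link costs, a forward beam search with no channel model competes with every adaptive survey, at the price of a constant factor in measurements and slightly rounded hop limits. In the dense limit, (2) gives the optimal cost at each budget exponent. For log-normal shadowing it identifies regimes in which planning gains nothing, and regimes in which it gains an arbitrarily large factor.

Several questions remain. (i) The best dependence of $\Gamma$ on $\varepsilon$ is unknown. (ii) Theorems 4 and 5 are limit statements, and we make no claim about their accuracy for small $B$. (iii) The proofs do not cover interference, or a shadowing component attached independently to each location.

## Appendix A: Proof of Theorem 1

We use the Chernoff bound $\mathbb P(N\le(1-\theta)\mathbb EN)\le e^{-\theta^2\mathbb EN/2}$ for a sum $N$ of independent indicators. A finite measure on $\mathbb R$ and its distribution function are denoted by the same symbol.

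Set $\theta=1/(8J)$ and $z=(1-\theta)^4$. Then $z^J\ge1/2$ and $\theta M\ge1$.

### 1) A deterministic recursion

For a far arc $i\to j$, let $F_{ij}$ be the law of the variables $X_e$ of Lemma 1. For a near arc, let $F_{ij}$ be a point mass of weight $1/2$ at $\rho c_0$. In both cases $\mathbb P(C_e\le t)\ge F_{ij}(t)$ for every link between $U_i$ and $U_j$.

Put $\alpha_1=\beta_1=\rho c_0$. For $j>1$, define recursively
$$G_j=zn\sum_{i\to j}\nu_i*F_{ij},\qquad\alpha_j=\inf\{t:G_j(t)\ge M\},\qquad\beta_j=\inf\{t:G_j(t)\ge K\},\tag{5}$$
where $\inf\emptyset=\infty$ and, for all $j\ge1$,
$$\nu_j(t)=\begin{cases}0,&t<\alpha_j,\\ G_j(t),&\alpha_j\le t<\beta_j,\\ (1+\theta)K,&t\ge\beta_j.\end{cases}$$

We record three facts. First, $\nu_j(\alpha_j)\ge M$ when $\alpha_j$ is finite.

Second, $G_j$ gives mass at most $M$ to $(-\infty,\alpha_j)$ and at most $K$ to $(-\infty,\beta_j)$. Hence, as measures,
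$$\nu_j\ \ge\ G_j\big|_{[\alpha_j,\beta_j)}+\theta K\,\mathrm{Dirac}(\beta_j).\tag{6}$$
The first term is omitted for $j=1$, and the second if $\beta_j=\infty$.

Third, for a near arc $i\to j$ with $\alpha_i$ finite, we have $G_j(\alpha_i+\rho c_0)\ge znM/2\ge K$. Therefore
$$\beta_j\le\alpha_i+\rho c_0\qquad\text{for every near arc }i\to j.\tag{7}$$

Let $\alpha$ be the minimum of $\alpha_j$ over the terminal stages.

### 2) The beam reaches the front

Let $A_j(t)$ count the anchors of stage $j$ with label at most $t$. We claim that $A_j\ge\nu_j$ pointwise for all $j$, with probability at least $1-p/2$.

At stage 1 there are at least $8K$ free locations. Independently, each has label at most $\rho c_0$ with probability at least $1/2$. So $2K$ of them do, except with probability at most $e^{-K/2}\le p/(2J)$.

For $j>1$, condition on the earlier stages, and suppose that $A_i\ge\nu_i$ for all $i<j$.

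The links measured at stage $j$ are new. Indeed, a link between an anchor of stage $i$ and a still free $y\in U_j$ could have been measured earlier only at another out-neighbour of $i$ with cell $U_j$. The definition of a schedule excludes this. The labels of the free locations are thus conditionally independent, and
$$\mathbb P(\mathrm{label}(y)\le t)\ge1-\exp\Big(-\sum_{i\to j}(A_i*F_{ij})(t)\Big)\ge1-e^{-G_j(t)/(zn)}.$$
There are at least $n-2KJ-2\ge(1-\theta)n$ free locations.

For an integer $u\in[M,K]$, let $t_u=\inf\{t:G_j(t)\ge u\}$, and suppose that it is finite. Since $u/(2zn)\le K/n\le\theta$, the expected number of labels that are at most $t_u$ is at least
$$(1-\theta)n\cdot(1-\theta)\frac u{zn}=\frac u{(1-\theta)^2}.$$
Hence this number is at least $(1+\theta)u$, except with probability at most $e^{-\theta^2u/2}$. The sum of these probabilities over $u\ge M$ is at most $4\theta^{-2}e^{-\theta^2M/2}\le p/(2J)$.

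Suppose that no exception occurs. For $\alpha_j\le t<\beta_j$, take $u=\lfloor G_j(t)\rfloor$. Then $t_u\le t$, so at least $(1+\theta)u\ge u+1\ge G_j(t)$ labels are at most $t$. For $t\ge\beta_j$, take $u=K$. As the best $2K$ locations are kept, $A_j\ge\nu_j$. This proves the claim.

If $\alpha$ is finite, the claim provides $M$ anchors in the source's cell with labels at most $\alpha$. Their links to the source are new. One of them costs at most $\rho c_0$, except with probability at most $2^{-M}\le p/2$. Therefore
$$\mathbb P(C_{beam}>\alpha+\rho c_0)\le p.\tag{8}$$
This is trivially true if $\alpha=\infty$.

### 3) Overtaking segments are rare

Let $\mathbf j=(j_0\to\dots\to j_k)$ consist of $k\ge1$ far arcs, with $\beta_{j_0}$ finite. Consider a simple path with links $e_1,\dots,e_k$ whose successive locations lie in $U_{j_0},\dots,U_{j_k}$. Put
$$w_l=\beta_{j_0}+X_{e_1}+\dots+X_{e_l}.$$
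We say that the path *overtakes along* $\mathbf j$ if $w_l\in[\alpha_{j_l},\beta_{j_l})$ for $0<l<k$, and $w_k<\alpha_{j_k}$. The probability $P_{\mathbf j}$ of this event depends only on $\mathbf j$.

Let $\chi_{\mathbf j}$ be the law of $w_k$, restricted to the event that the conditions for $0<l<k$ hold. Substituting (6) into (5), we obtain by induction on $j$
$$G_j\ \ge\ \theta K\sum_{\mathbf j\text{ ending at }j}(zn)^k\chi_{\mathbf j}.$$
Evaluate both sides on $(-\infty,\alpha_j)$, sum over $j$, and use $z^k\ge1/2$. This gives
$$\sum_{\mathbf j}n^kP_{\mathbf j}\le\frac{2JM}{\theta K}=\frac{16J^2M}K.$$

For a given $\mathbf j$, a given link lies on at most $2kn^{k-1}$ of the paths considered: choose its position, its orientation and the other $k-1$ locations. So the overtaking events satisfy the hypothesis of Lemma 2 with
$$w=\frac{32J^3M}{nK}.\tag{9}$$

### 4) A cheaper path must overtake

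Let the survey's path have links $e_1,\dots,e_h$ and stages $1=j_0\to\dots\to j_h$. Put $X_{e_l}=\rho c_0$ on near arcs, and define
$$y_0=\beta_1,\qquad y_l=\min\{y_{l-1}+X_{e_l},\ \beta_{j_l}\}.$$
Then $y_h\le\rho(T+c_0)$.

Suppose that $\rho(T+c_0)<\alpha$. Then there is a first index $k\ge1$ with $y_k<\alpha_{j_k}$. Let $i<k$ be the last index with $y_i=\beta_{j_i}$; it exists because $y_0=\beta_1$.

For $i<l\le k$ we have $y_l=y_{l-1}+X_{e_l}<\beta_{j_l}$ and $y_{l-1}\ge\alpha_{j_{l-1}}$. By (7), none of these arcs is near. Hence $e_{i+1},\dots,e_k$ overtakes along $(j_i\to\dots\to j_k)$.

Let the survey finish by measuring its own path, which adds at most $J$ measurements. Lemma 2 and (9) then give
$$\mathbb P\big(\rho(T+c_0)<\alpha\big)\le w(\mathbb EQ+J).$$
Together with (8), this proves the theorem. ∎

## Appendix B: Deployment along a Line and over a Region

We first describe how to *shorten* a route. Take its first location $x$, and its last location $x'$ in the same cell. If $x'\ne x$, replace the piece between them by the link $\{x,x'\}$. Repeat from the successor of $x'$.

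The result is a simple path that meets each cell in at most two locations, which are consecutive. Its links between different cells belong to the original route. Since each cell is near itself, its charged cost is at most the original cost.

**Proof of Theorem 2.** We have $\Delta/2\le n\delta\le R$, so
$$42\kappa R/\varepsilon\le\ell\le VR.$$

*Resources.* If $n\ge32J^2K$, each measured link has an endpoint among the at most $2KJ$ anchors of its block, or at the block's first location. Otherwise, a block has fewer than $32J^3K$ locations. In both cases the numbers of spare radios and of measurements per step are $O(J^3K)=O(mV^{10}\ln V)$, where we used $1/p\le V$.

*One block.* Let $N\le L/(nV)$ be the number of blocks that lie strictly before the source. Rounded hops have length at most $2R$ and never return to an earlier cell. So the survey's route meets each of these blocks in one segment. Let $C_b$ be the cost of the segment in block $b$.

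Join this segment to the first and last locations of the block, and erase any loops. The added hops are allowed in a rounded route, because the survey's route enters from an earlier cell (or starts at the sink) and leaves to a later cell. We obtain a rounded route across the block of cost at most $C_b+2c_1$. Its shortening follows the schedule.

Say that block $b$ *fails* if step 1 of Algorithm 2 returns a cost above $\rho(C_b+2c_1+2c_0)$. If $n<32J^2K$, no block fails. Otherwise apply Theorem 1 in each block, treating the shadowing of links not contained in the block as part of the survey's own randomness. Since $J\le n$ and $mV+1\le mJ$,
$$\sum_b\mathbb P(b\text{ fails})\le Np+\frac{32J^3M(mL+JN)}{nK}\le\frac{2pL}{nV}.$$

*Summing over blocks.* A block that does not fail costs at most $\rho C_b+7c_1$, including the link into the next block. Every block costs at most $2c_1\ell/R\le2c_1V$, and so does the final stretch. Hence
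$$\mathbb EC_{alg}\le\rho\,\mathbb EC_{survey}+\frac{7c_1L\delta}{\ell}+\frac{4pc_1L\delta}R+2c_1V.$$
We always have $C_{survey}\ge c_0L\delta/(2R)$. By the choice of $V$ and $p$, each of the two middle terms is therefore at most $(\varepsilon/3)\,\mathbb EC_{survey}$. ∎

**Proof of Theorem 3.** Take one initial stage $(U_1,0)$ on the sink's cell, and a stage $(U,h)$ for each cell $U$ and each $1\le h\le2V-1$. Draw an arc $(U,h)\to(U',h+1)$ whenever $U$ and $U'$ are related. Ordered by $h$, these stages form a schedule with $V^2\le J\le2V^2$. The shortening of every route follows it.

Let $\rho=1+\varepsilon$ and $K=\lceil64J^3M\bar Q/(np)\rceil$.

If $n\ge32J^2K$, run BeamExplore, which makes $O(J^2Kn)$ measurements. Since $J\le n\le\bar Q$, Theorem 1 bounds the failure probability by $2p$.

Otherwise, measure all links and output an optimal route. This takes at most $V^2n^2\le32J^3Kn$ measurements.

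In both cases the number of measurements is $O(J^6M\bar Q/p)$, as required. ∎

## Appendix C: The Measurement–Cost Curve

**Proof of Theorem 4.** The $o(1)$ terms refer to $B\to\infty$ and do not depend on $L$ or on the survey.

*Lower bound.* Let $a_e$ be the largest $a\in[0,3]$ with $S_e\ge g(a)$, or 0 if there is none. If $a_e<3$, then $S_e\le g(a_e)$. For fixed $k$ and $x$, and distinct links,
$$\mathbb P(a_{e_1}+\dots+a_{e_k}\ge x)\le B^{-x+o(1)}.$$
To see this, round the rarities down to a finite grid, apply independence and a union bound, and then refine the grid.

Fix an integer $H\ge1$ and $\zeta\in(0,1)$. Call a forward path of at most $H$ links *lucky* if $\sum_e(a_e-1)\ge\mu+\zeta$. A given link lies on at most $kB^{k-1}$ forward paths with $k$ links. So Lemma 2 applies with $w=B^{-1-\mu-\zeta+o(1)}$.

Let the survey also measure its own route, for an expected total of at most $(m+1)L$ measurements. The expected number of lucky subpaths of the route is then at most $LB^{-1-\zeta+o(1)}$.

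Cut the route into groups of $H$ consecutive links and one remainder. Call a full group *good* if it has no lucky subpath. Each group has length at most $HR=HB\delta$. So the expected length outside the good groups is at most $o(1)L\delta+HR$.

Consider a good group with lengths $r_i$, rarities $a_i$ and costs $C_i$. Each $a_i$ is below 3, so $C_i\ge\psi(r_i,a_i)$. Put $a_i'=(a_i-\zeta)^+$.

Every sum of $a_i'-1$ over consecutive indices is at most $\mu$. Indeed, if some $a_i$ in the sum is at least $\zeta$, the sum has dropped by at least $\zeta$; otherwise it is negative. Hence
$$b_0=\mu,\qquad b_i=\min\{\mu,\ b_{i-1}+1-a_i'\}$$
stays in $[0,\mu]$, and $1+b_{i-1}-b_i\ge a_i'$.

Close this sequence into a $\mu$-cycle by one more hop, with $b_{H+1}=\mu$. Since $\psi$ is nonincreasing in $a$, definition (2) gives
$$\Lambda(\mu)\sum_{i\le H}r_i\le\sum_{i\le H}\psi(r_i,a_i')+c_1\le\Big(1+\frac{\omega(\zeta)}{c_0}+\frac\kappa H\Big)\sum_{i\le H}C_i.$$
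Here $\omega$ is the modulus of continuity of $\psi$ on $[0,R]\times[0,3]$.

Sum over the good groups and take expectations. Let $L\to\infty$, then $B\to\infty$, and finally $\zeta\to0$ and $H\to\infty$. We obtain $\liminf_B\lambda(m)\ge\Lambda(\mu)$.

*Upper bound.* Fix a $\mu$-cycle and lengths $r_1,\dots,r_k$. By subtracting $\min_ib_i$ and rotating, we may assume that $b_0=b_k=0$. Extend the sequences periodically, and fix $\zeta>0$ with $3\zeta R<\min_ir_i$.

Let $I_0$ consist of the first $v=\lfloor\zeta B\rfloor$ locations. Let $I_i$ be $I_{i-1}$ shifted forward by $u_i=\lfloor r_i/\delta\rfloor-v$ steps. For large $B$ we have $u_i>v$, and every link from $I_{i-1}$ to $I_i$ has length in $(0,r_i]$.

We keep $K_i=\lceil B^{(1-\zeta)b_i}\rceil$ anchors in $I_i$, starting with the sink. Measure all links from the anchors of $I_{i-1}$ to $I_i$. Call such a link *acceptable* if it costs at most $\psi(r_i,(1-\zeta)a_i)$. This has probability at least $\pi_i=B^{-(1-\zeta)a_i+o(1)}$.

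Independently, each location of $I_i$ has an acceptable link with probability at least $\frac12\min\{1,K_{i-1}\pi_i\}$. The expected number of such locations is therefore at least
$$B^{1-(1-\zeta)(1-b_i)+o(1)}=K_iB^{\zeta+o(1)}.$$
By the Chernoff bound, with probability $1-o(1)$ there are at least $K_i$ of them, and we take $K_i$ of them as anchors. Otherwise, choose the anchors and their incoming links arbitrarily.

There is a single anchor at the end of each period, so the routes of successive periods join up. A period has expected cost at most $\sum_i\psi(r_i,(1-\zeta)a_i)+o(1)$ and length $\sum_i(r_i-\zeta R)+o(1)$. Since $u_i>v$, we make at most $\lceil B^{(1-\zeta)\mu}\rceil$ measurements per step. This is at most $m$ for large $B$, also when $\mu=0$.

The stretch after the last complete period is crossed without measurement, at bounded cost. Let $L\to\infty$, then $B\to\infty$, then $\zeta\to0$, and take the infimum in (2). This gives $\limsup_B\lambda(m)\le\Lambda(\mu)$. ∎

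**Proof of Corollary 1.** The claim for $\lambda_{pl}=\lambda(B)$ is the case $\mu=1$.

By [1, Theorem 3], there is an optimal explore-forward policy that applies the same rule at every relay, so its hops are i.i.d. Since $\lambda_{ef}\le c_1/R$, its mean hop is at least $B/\kappa$ steps. By the renewal theorem, it is a survey with $m=2\kappa$ for large $L$. Theorem 4 gives $\liminf\lambda_{ef}\ge\Lambda(0)$. Also $\lambda_{ef}\le\lambda_{ayg}$, since explore-forward can imitate any pure as-you-go policy.

Finally, fix $r\in(0,R]$ and $\zeta\in(0,1)$. Among the locations at distances in $[(1-\zeta)r,r]$ from the last relay, use the first whose link costs at most $\psi(r,1-\zeta)$, or the last if there is none. This is a pure as-you-go policy. It makes order $B$ trials, each with success probability at least $B^{-1+\zeta+o(1)}$. Hence
$$\limsup\lambda_{ayg}\le\frac{\psi(r,1-\zeta)}{(1-\zeta)r}.$$
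Let $\zeta\to0$ and minimize over $r$. ∎

## Appendix D: Comparison between Explore-Forward and Planned Deployment

**Proof of Lemma 3.** The left side of (3) minus the right side is strictly convex in $t$. It vanishes at 0 with negative slope and tends to infinity. So $t_\mu$ is well defined.

Put $f(a)=e^{t(\sqrt a-1)}$ and $h(x)=f(1+x)-1-tx/2$. Then $t\le t_\mu$ if and only if $h(\mu)\le0$. We have
$$f'''(a)=\frac{t\,f(a)}{8a^{5/2}}\big(t^2a-3t\sqrt a+3\big)>0.$$
Therefore $h(x)/x^2=\int_0^1(1-u)f''(1+ux)\,du$ is increasing on $(-1,1]$.

If $h(\mu)\le0$, it follows that $h\le0$ on $[-\mu,\mu]$. In a $\mu$-cycle, the numbers $a_i-1$ lie in this interval and sum to zero. So
$$\sum_i\big(f(a_i)-1\big)=\sum_ih(a_i-1)\le0,$$
and $D_\mu(t)=1$.

If $h(\mu)>0$, take the cycle with one rarity $1+\mu$ and $N$ rarities $1-\mu/N$. The same sum equals $h(\mu)+Nh(-\mu/N)=h(\mu)+O(1/N)$, which is positive for large $N$. ∎

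**Proof of Theorem 5.** Since $x_*e^\tau\le R$, we have $\Lambda(0)=e^{-\tau}\varphi(x_*)/x_*$. Given a $\mu$-cycle and lengths $r_i$, write
$$g_i=e^{\tau(\sqrt{a_i}-1)}\le\Theta,\qquad r_i=x_*e^\tau g_iy_i.$$
Then $x_*y_i\le R$. Let $\langle\cdot\rangle$ denote the average over the cycle, and take norms with respect to this average. The ratio in (2) equals
$$\Lambda(0)\,\frac{\langle\varphi(x_*y_i)\rangle}{\varphi(x_*)\,\langle g_iy_i\rangle}.\tag{10}$$

(i) The choice $y_i=1$ is feasible, because $x_*e^\tau\Theta\le R$. It gives $\Lambda(\mu)\le\Lambda(0)/D_\mu(\tau)$, and Lemma 3 gives strictness for $\tau>t_\mu$.

The 1-cycle with rarities 2 and 0 shows that $D_1(\tau)\ge\Theta/2$. In the other direction, $\varphi(x_*y)\ge\varphi(x_*)y$ and $g_i\le\Theta$, so (10) is at least $\Lambda(0)/\Theta$. Now apply Corollary 1.

(ii) By (4) and Young's inequality,
$$\frac{\langle\varphi(x_*y_i)\rangle}{\varphi(x_*)}\ge\frac1q+\frac{\|y\|_s^s}s\ge\|y\|_s.$$
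By Hölder's inequality, $\langle g_iy_i\rangle\le\|g\|_q\|y\|_s$. Hence (10) is at least $\Lambda(0)/\|g\|_q$. The supremum of $\|g\|_q$ over $\mu$-cycles is $D_\mu(q\tau)^{1/q}$. The last claim follows from Lemma 3 and $\Lambda(\mu)\le\Lambda(0)$.

(iii) It suffices to consider cycles with $\|g\|_q\ge1$. For these, choose $y_i=(g_i/\|g\|_q)^{q-1}$. This is feasible, since $r_i\le x_*e^\tau\Theta^q\le R$. It gives $\|y\|_s=1$ and $\langle g_iy_i\rangle=\|g\|_q$, so (10) equals $\Lambda(0)/\|g\|_q$. Thus equality holds in (ii). Lemma 3 and Corollary 1 complete the proof. ∎
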